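\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\p}{\pmb}
\newcommand{\xb}{\pmb{x}}
\newcommand{\yb}{\pmb{y}}
\newcommand{\cb}{\pmb{c}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kb}{\bar{K}}
\newcommand{\betaopt}{\beta_{\sf opt}}
\newcommand{\ropt}{r_{\sf opt}}

\title{On the Locality of Rate-Optimal Index Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The locality of an index code is the largest number of codeword symbols that a receiver queries per message symbol. As the permitted locality grows, the best broadcast rate of a unicast index coding problem falls until it reaches the unconstrained optimum. We ask how much locality this takes, allowing non-linear codes and arbitrarily long messages. We show that the answer is controlled by the amount of side information: if every receiver knows at most $\Delta$ messages, then the optimal broadcast rate can be approached with locality $\Delta+1$. The proof rearranges an arbitrary index code into one block per message, in such a way that a receiver queries only the blocks of the messages that it knows or demands. We then show that $\Delta+1$ is the exact worst-case value for every $\Delta\geq 1$. Finally, we construct problems with $N$ receivers whose optimal rate is proportional to $N$, and for which this rate can be approached only if some receiver queries nearly the whole codeword. Hence the worst-case locality of rate-optimal index coding with $N$ receivers is $\Theta(N)$. Both lower bounds use directed side information graphs and hold for all codes, including non-linear ones.
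\end{abstract}

\section{Introduction}

A server that broadcasts to several clients can shorten its transmission by coding across their demands, provided that the clients already hold some of one another's messages. This is the index coding problem of Birk and Kol~\cite{BiK98}. In its \emph{unicast} form, each of $N$ messages is demanded by one receiver, and a directed graph records which messages each receiver knows. The length of the best scalar linear code is the minrank of this graph~\cite{BBJK11}. The optimal broadcast rate can be smaller, since long messages~\cite{ALSWH08} and non-linear encoders~\cite{LuS09,MCJ14} both help in general.

A short codeword may still be expensive for a receiver that has to listen to all of it. Codes whose receivers query only a part of the codeword were introduced by Haviv and Langberg~\cite{HaL12} for random graphs, and were used for privacy by Karmoose \emph{et al.}~\cite{KSCF20}. Both works treat scalar linear codes. Natarajan, Krishnan and Lalitha~\cite{NKL18} defined the \emph{locality} of a general code, and studied the best rate as a function of locality. They found the left end of this curve: at locality $1$, fractional coloring is optimal. They also found the whole curve for the directed $3$-cycle, where it stops falling at locality $4/3$. With Dau, they later showed that for vector linear codes on the directed $N$-cycle it stops at $2(N-1)/N$~\cite{NDKL19,NKLD20}.

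This paper concerns the right end of the curve, that is, the locality beyond which further queries bring no saving in rate. This locality is at most the optimal rate itself~\cite{NKL18}, which can be of order $N$. The sharper constructions in~\cite{NKL18} start from linear codes or from coverings of the graph, and so need not reach the optimal rate. In the other direction, the converse results of~\cite{NKL18,NDKL19,NKLD20} that allow arbitrary message length never force a locality as large as $2$.

We ask whether this locality is governed by a resource of the receivers, namely the size of their caches. If each receiver holds only a few messages, can the optimal rate require it to listen to an ever longer transmission as the network grows? We show that it cannot, and we determine the exact worst case for every cache size. To the best of our knowledge, this question has not been considered before.

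\subsection{Contributions and Organization}

We write $\ropt(G)$ for the locality at which the trade-off of a unicast problem $G$ reaches the optimal rate (Section~\ref{sec:defn}). We first show that every index code, linear or not, can be rearranged so that a receiver that knows $\Delta$ messages queries at most $\Delta+1$ symbols per message symbol. The loss in rate vanishes with the message length (Section~\ref{sec:upper}). We then develop a converse technique for non-linear codes of asymptotically optimal rate (Section~\ref{sec:tool}). Using it, we prove that for every $\Delta\geq1$
\begin{equation*}
\sup \ropt(G)=\Delta+1,
\end{equation*}
where the supremum is over all directed side information graphs of out-degree at most $\Delta$ (Section~\ref{sec:sharp}). The value $2$ approached by long directed cycles is the case $\Delta=1$. Next, for every $\epsilon>0$ and every positive integer $\kappa$, we construct a problem with $O_\epsilon(\kappa)$ receivers, optimal rate $\kappa$ and $\ropt\geq(1-\epsilon)\kappa$. Thus the largest value of $\ropt$ among problems with $N$ receivers is $\Theta(N)$ (Section~\ref{sec:linear}). Section~\ref{sec:conclusion} discusses related problems and what remains open.

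\emph{Notation:} We write $[N]$ for $\{1,\dots,N\}$. Bold lower case letters denote row vectors, and $\xb_U=(\xb_j,j\in U)$. Singleton sets are often written without braces. Entropies and unsubscripted logarithms are to the base $|\Ac|$, where $\Ac$ is the code alphabet.

\section{Definitions and Preliminaries} \label{sec:defn}

We use the model of~\cite{NKL18}. Receiver $i\in[N]$ demands $\xb_i\in\Ac^m$ and knows $\xb_{K_i}$, where $K_i\subset[N]\setminus\{i\}$ and $\Ac$ is a finite alphabet with $|\Ac|>1$. The \emph{side information graph} $G$ has an edge $(i,j)$ for each $j\in K_i$. We put
\begin{equation*}
\Kb_i=K_i\cup\{i\},\qquad \Delta(G)=\max_{i}|K_i|.
\end{equation*}
An index code consists of an encoder that maps the messages to $\cb\in\Ac^\ell$, fixed query sets $R_1,\dots,R_N\subset[\ell]$, and $N$ decoders. It is \emph{valid} if every receiver $i$ recovers $\xb_i$ from $\cb_{R_i}$ and $\xb_{K_i}$ for all values of the messages. Its \emph{broadcast rate} is $\ell/m$ and its \emph{locality} is $\max_i|R_i|/m$. Symbols that nobody queries are always discarded.

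Let $\beta_G^*(r)$ be the infimum of the rates of valid codes with locality at most $r$, over all message lengths, and let $\betaopt(G)=\inf_r\beta_G^*(r)$.

\begin{definition}
The \emph{locality at the optimal rate} of $G$ is
\begin{equation*}
\ropt(G)=\inf\{\,r\geq1 : \beta_G^*(r)=\betaopt(G)\,\}.
\end{equation*}
\end{definition}

Since no receiver queries more than $\ell$ symbols, we have $\ropt(G)\leq\betaopt(G)\leq N$. We will use three known facts.
\begin{enumerate}
\item The function $\beta_G^*$ does not depend on $\Ac$~\cite[Lemma~16]{NKLD20}.
\item Call a set of vertices \emph{acyclic} if it induces an acyclic subgraph. The size of an acyclic set is at most $\betaopt(G)$~\cite{BBJK11}.
\item An $N\times N$ matrix $\p{A}$ over a finite field \emph{fits} $G$ if $\p{A}_{i,i}=1$ for all $i$ and $\p{A}_{j,i}=0$ for $j\notin\Kb_i$. The rank of such a matrix is at least $\betaopt(G)$~\cite{BBJK11}.
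\end{enumerate}

\begin{example} \label{ex:linear}
\emph{Scalar linear codes.} Let $\p{A}$ fit $G$, and let the rows indexed by $J$ form a basis of its row space. The server can send the coefficients $(c_j,j\in J)$ of $\xb\p{A}$ in this basis. Receiver $i$ needs only the $i^{\text{th}}$ entry of $\xb\p{A}$, which is $\sum_{j\in J\cap\Kb_i}c_j\p{A}_{j,i}$. So the minrank is achievable with locality $\Delta(G)+1$. The next section obtains the same conclusion for the optimal rate, where there may be no matrix to work with.
\end{example}

\section{Locality $\Delta+1$ Suffices} \label{sec:upper}

The main result of this section is
\begin{theorem} \label{thm:blocks}
Suppose $G$ has a valid index code with message length $m$ and codelength $\ell$. Then $G$ has a valid index code with message length $m$ whose codeword consists of $N$ blocks, such that
\begin{enumerate}
\item[(i)] each block has at most $m$ symbols, and the total length is at most $\ell+O(N\log_2(2Nm))$, with an absolute implied constant; and
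\item[(ii)] receiver $i$ queries only the blocks with indices in $\Kb_i$.
\end{enumerate}
Consequently, $\beta_G^*(\Delta(G)+1)=\betaopt(G)$.
\end{theorem}

\subsection{Preliminaries}

The message tuples that share one codeword form a set in which each $\xb_i$ is determined by $\xb_{K_i}$. Covering the message space by translates of such a set gives back an index code. This is the duality between index codes and storage codes~\cite{ALSWH08,Maz14,ArK15}. In that construction every receiver must learn which translate is used. We will instead choose the translations from a \emph{product} set, one coordinate at a time, so that each coordinate can be announced separately. The argument is a zero-error relative of multivariate covering~\cite{ElK11}. It requires the following regularization.

\begin{lemma} \label{lem:regular}
Let $\Xc$ be a finite set, $L=1+\log_2|\Xc|$, and $\varnothing\neq\Cc\subset\Xc^N$. There are a non-empty $\Cc'\subset\Cc$ and integers $1\leq d_1,\dots,d_N\leq|\Xc|$ with $d_1\cdots d_N\geq|\Cc|/(2L)^N$ such that, for each $j\in[N]$, every length $j-1$ prefix of a word of $\Cc'$ extends in at least $d_j$ ways to a length $j$ prefix of a word of $\Cc'$.
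\end{lemma}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}

Give $\Xc=\Ac^m$ the structure of an abelian group. Some codeword $\cb^*$ of the given code is the image of a set $\Cc\subset\Xc^N$ with $|\Cc|\geq|\Ac|^{Nm-\ell}$. For $\yb\in\Cc$, the $i^{\text{th}}$ decoder applied to $\cb^*$ and $\yb_{K_i}$ returns $\yb_i$. Let $\Cc'$ and $d_1,\dots,d_N$ be given by Lemma~\ref{lem:regular}. Below, a prefix means a prefix of a word of $\Cc'$.

For each $j$ we claim that there is a set $\Sigma_j\subset\Xc$ with
\begin{equation} \label{eq:sigma}
|\Sigma_j|\leq\frac{|\Xc|}{d_j}\,(N\ln|\Xc|+2)
\end{equation}
and the following property. For every prefix $(\yb_1,\dots,\yb_{j-1})$ and every $\xb_j\in\Xc$, some $\p{s}_j\in\Sigma_j$ makes $(\yb_1,\dots,\yb_{j-1},\xb_j+\p{s}_j)$ a prefix. Indeed, draw $\lceil(|\Xc|/d_j)(N\ln|\Xc|+1)\rceil$ elements of $\Xc$ uniformly and independently. For a given prefix and a given $\xb_j$, each draw succeeds with probability at least $d_j/|\Xc|$. So all draws fail with probability less than $|\Xc|^{-N}$. There are at most $|\Xc|^N$ pairs to consider, and the claim follows from the union bound.

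The new encoder chooses $\p{s}_1\in\Sigma_1,\dots,\p{s}_N\in\Sigma_N$ in turn, so that the word $\yb$ with $\yb_j=\xb_j+\p{s}_j$ belongs to $\Cc'$. Block $j$ is the index of $\p{s}_j$ in $\Sigma_j$, and has $\lceil\log|\Sigma_j|\rceil\leq m$ symbols. Receiver $i$ queries the blocks in $\Kb_i$ and computes $\yb_j=\xb_j+\p{s}_j$ for $j\in K_i$. It obtains $\yb_i$ from the old decoder, using the fixed word $\cb^*$, and outputs $\yb_i-\p{s}_i=\xb_i$.

By~\eqref{eq:sigma} and Lemma~\ref{lem:regular}, the total length is at most
\begin{align*}
&Nm-\log(d_1\cdots d_N)+N\log(N\ln|\Xc|+2)+N\\
&\qquad\leq\ell+N\log\big(2L(N\ln|\Xc|+2)\big)+N,
\end{align*}
which proves~(i). For the last statement, take any valid code, use it $T$ times in parallel, and transform the result. The new code has locality at most $\Delta(G)+1$, and its rate exceeds the original rate by a quantity that vanishes as $T\to\infty$. \hfill$\square$

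\subsection{Corollary and remarks}

The guarantee holds receiver by receiver: the locality of receiver $i$ is at most $|K_i|+1$, however much the others know. For symmetric problems it can be improved.

\begin{corollary} \label{cor:transitive}
If $G$ is vertex-transitive with out-degree $\Delta$, then $\ropt(G)\leq(\Delta+1)\betaopt(G)/N$.
\end{corollary}
\begin{proof}
Take a code from Theorem~\ref{thm:blocks}, with rate $\beta$. Each block is queried by at most $\Delta+1$ receivers, because all in-degrees equal $\Delta$. So the receiver localities have average at most $(\Delta+1)\beta/N$. Time-sharing over the automorphisms of $G$ gives every receiver this average, at the same rate. Now let $\beta\to\betaopt(G)$.
\end{proof}

For graphs with a cyclic symmetry and minrank $\kappa$, Theorem~4 of~\cite{NKL18} achieves rate $\kappa$ with locality $\kappa(N-\kappa+1)/N$. Coding with an MDS matrix gives $\betaopt\leq N-\Delta$~\cite{BiK98}. Hence Corollary~\ref{cor:transitive} implies the same formula with $\betaopt$ in place of $\kappa$, and it is much stronger when $\Delta$ is small compared with $N-\betaopt$.

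\section{A Converse for Rate-Optimal Codes} \label{sec:tool}

Our lower bounds count the receivers that must share each codeword symbol. A count of this kind appears in~\cite{NDKL19}, for linear codes and symbols shared by two receivers. We need a version for non-linear codes and larger sets of receivers.

Throughout this section and the converse proofs that follow, we write $\beta=\betaopt(G)$ and fix an $r$ with $\beta_G^*(r)=\beta$. Take a sequence of valid codes with locality at most $r$ and rates tending to $\beta$. Let the messages be independent and uniform. For $S\subset[N]$, let $\cb^S$ consist of the symbols queried by at least one receiver \emph{outside} $S$. Let $T_S$ be the set of positions whose set of querying receivers is exactly $S$. After passing to a subsequence, the finitely many limits
\begin{equation*}
g_S(U)=\lim\frac{H(\xb_U\,|\,\cb^S)}{m},\qquad \theta(S)=\lim\frac{|T_S|}{m}
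\end{equation*}
exist for all $S,U\subset[N]$. Each $g_S$ is monotone and submodular, with $0\leq g_S(U)\leq|U|$.

Put $g_S(V|U)=g_S(U\cup V)-g_S(U)$. We write $U\to_S V$, and say that $U$ determines $V$, if $g_S(V|U)=0$. This relation is transitive and is preserved under unions. If $U\to_S X$, then $g_S(V|X)\geq g_S(V|U)$ for every $V$. We omit the subscript when $S=\varnothing$, in which case $\cb^S=\cb$.

\begin{definition}
Receiver $i$ is \emph{served} with respect to $S$ if $K_i\to_S i$. The set $S$ is \emph{essential} if $g_S([N])>N-\beta$.
\end{definition}

Every receiver outside $S$ is served, since $\cb^S$ contains its queries. Receivers inside $S$ may be served as well.

\begin{lemma} \label{lem:basic}
The following hold for every $S\subset[N]$.
\begin{enumerate}
\item[(i)] If $A$ is an acyclic set of served receivers and $\Kb_i\subset U$ for all $i\in A$, then $g_S(U)=g_S(U\setminus A)\leq|U|-|A|$.
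\item[(ii)] If $g_S(U)\leq g(U)$, then $g_S$ and $g$ agree on all subsets of $U$.
\item[(iii)] If $i\notin S$ and $g(K_i)=|K_i|$, then $g_S$ and $g$ agree on all subsets of $\Kb_i$.
\item[(iv)] $g_S([N])\geq N-\beta+\theta(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(i), order $A$ so that each of its receivers knows only earlier members of $A$ and members of $U\setminus A$. Then $U\setminus A$ determines the members of $A$ one after another.

Since $\cb^S$ is a part of $\cb$, the difference $g_S(U)-g(U)$ is the limit of $I(\xb_U;\cb\,|\,\cb^S)/m$. It is therefore non-negative and non-decreasing in $U$, which gives~(ii).

Under the hypotheses of~(iii), we have $g_S(\Kb_i)=g_S(K_i)\leq|K_i|=g(K_i)\leq g(\Kb_i)$, and~(ii) applies.

Finally, $\cb^S$ has at most $\ell-|T_S|$ symbols. Thus $H(\xb_{[N]}|\cb^S)\geq Nm-\ell+|T_S|$, which gives~(iv).
\end{proof}

\begin{lemma} \label{lem:count}
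Give the receivers non-negative weights $\mu_i$, and let $\mu(S)=\sum_{i\in S}\mu_i$. If $\mu(S)\geq w$ for every essential $S$, then $r\,\mu([N])\geq w\beta$.
\end{lemma}
\begin{proof}
For each code of the sequence,
\begin{equation*}
rm\,\mu([N])\geq\sum_i\mu_i|R_i|=\sum_S|T_S|\,\mu(S).
\end{equation*}
Divide by $m$ and pass to the limit. We have $\sum_S\theta(S)=\beta$, and by Lemma~\ref{lem:basic}(iv) every $S$ with $\theta(S)>0$ is essential.
\end{proof}

\begin{example} \label{ex:cycle}
\emph{Directed cycles.} For the directed $N$-cycle, $\beta=N-1$ and every $N-1$ vertices form an acyclic set. If $|S|\leq1$, then $g_S([N])\leq1$ by Lemma~\ref{lem:basic}(i), so $S$ is not essential. Unit weights in Lemma~\ref{lem:count} give $\ropt\geq2(N-1)/N$, which matches Corollary~\ref{cor:transitive}. This agrees with the values in~\cite{NKL18} for $N=3$ and in~\cite{NDKL19} for linear codes.
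\end{example}

\section{Locality $\Delta+1$ is Optimal in the Worst Case} \label{sec:sharp}

In this section we prove
\begin{theorem} \label{thm:sharp}
For every integer $\Delta\geq1$,
\begin{equation*}
\sup\{\,\ropt(G):\Delta(G)\leq\Delta\,\}=\Delta+1.
\end{equation*}
The supremum is approached by directed graphs whose optimal rate is achieved by a binary scalar linear code.
\end{theorem}

The upper bound is Theorem~\ref{thm:blocks}, and Example~\ref{ex:cycle} settles $\Delta=1$. So let $\Delta\geq2$. Almost all receivers of our graph will lie in a deep layered network. A comparatively small number of further receivers will force every rate-optimal code to use every edge of this network.

\subsection{The side information graph}

Let $D\geq2$ be a power of two, and let $n=\Delta(D+1)+1$. Let $\p{e}_1,\dots,\p{e}_\Delta$ be the standard basis of $\Zb_n^\Delta$.

The \emph{layered} vertices are the pairs $(t,\p{z})$ with $0\leq t\leq D$ and $\p{z}\in\Zb_n^\Delta$. We write $y_{\p{z}}=(0,\p{z})$, and denote layer $0$ by $Y$ and the union of layers $1,\dots,D$ by $W$. A vertex of $W$ has side information
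\begin{equation*}
K_{(t,\p{z})}=\{(t-1,\p{z}+\p{e}_a):a\in[\Delta]\}.
\end{equation*}

For each $\p{z}$ we add vertices $q_{\p{z},a}$, $s_{\p{z},a}$, $u_{\p{z},a}$ for $a\in[\Delta]$, and $p_{\p{z},a}$ for $a\in[\Delta-1]$. We use $p_{\p{z},0}$ and $p_{\p{z},\Delta}$ as further names for $y_{\p{z}}$. For $a\in[\Delta]$, the side information is
\begin{align*}
K_{q_{\p{z},a}}&=\{(D,\p{z}-D\p{e}_a)\}\cup\{y_{\p{z}-D\p{e}_a+D\p{e}_b}:b\neq a\},\\
K_{u_{\p{z},a}}&=\{p_{\p{z},a-1},\,s_{\p{z},a}\},\\
K_{p_{\p{z},a}}&=\{u_{\p{z},a},\,s_{\p{z},a}\},\\
K_{s_{\p{z},a}}&=\{u_{\p{z},a},\,q_{\p{z},a}\}.
\end{align*}
The last three lines adapt the butterfly gadget with which Dougherty and Zeger~\cite{DoZ06} replace repeated demands by unicast demands. The resulting graph $G$ has $\Delta(G)=\Delta$ and $N=(D+4\Delta)n^\Delta$ vertices. Let $F$ consist of $Y$ and all the vertices $s_{\p{z},a}$, so that $|F|=(\Delta+1)n^\Delta$.

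\begin{lemma} \label{lem:rate}
The set $[N]\setminus F$ is acyclic. Moreover,
\begin{equation*}
\betaopt(G)=N-|F|=(D+3\Delta-1)n^\Delta,
\end{equation*}
and a binary scalar linear code achieves this rate.
\end{lemma}
\begin{proof}
List layers $1,\dots,D$, then the vertices $q_{\p{z},a}$, and then $u_{\p{z},1},p_{\p{z},1},\dots,p_{\p{z},\Delta-1},u_{\p{z},\Delta}$ for each $\p{z}$. Every listed vertex knows only members of $F$ and earlier vertices. So $[N]\setminus F$ is acyclic, and $\betaopt\geq N-|F|$.

Now consider the $N$ equations $x_i=\sum_{j\in K_i}x_j$ over $\Fb_2$, whose coefficient matrix fits $G$. Choose the values on $F$ freely and compute the others in the above order. Passing from one layer to the next applies $\tau_1+\dots+\tau_\Delta$, where $\tau_a$ is the shift by $\p{e}_a$. The shifts commute and $D$ is a power of two, so
\begin{equation*}
(\tau_1+\dots+\tau_\Delta)^D=\tau_1^D+\dots+\tau_\Delta^D.
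\end{equation*}
Hence the value at $(D,\p{z})$ is the sum of the values at $y_{\p{z}+D\p{e}_b}$, $b\in[\Delta]$. It follows that $q_{\p{z},a}$ has the value of $y_{\p{z}}$. By induction on $a$, the vertex $p_{\p{z},a}$ has the value of $y_{\p{z}}$, and $u_{\p{z},a}$ has the sum of the values of $y_{\p{z}}$ and $s_{\p{z},a}$. The equations at the vertices of $F$ are therefore satisfied too. So the solution space has dimension $|F|$, and the matrix has rank $N-|F|$.
\end{proof}

\subsection{Structure of rate-optimal codes}

We now use the function $g$ of Section~\ref{sec:tool}. By parts~(i) and~(iv) of Lemma~\ref{lem:basic}, $g(F)=g([N])\geq|F|$. Consequently,
\begin{equation} \label{eq:free}
g(F_2|F_1)=|F_2|\quad\text{for disjoint }F_1,F_2\subset F.
\end{equation}

\begin{lemma} \label{lem:rules}
Let $X$ be a set of vertices and let $v,w$ be vertices.
\begin{enumerate}
\item[(i)] If $X\cup v\to w$ and $g(w|X)=1$, then $g(v|X)=1$ and $X\cup w\to v$.
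\item[(ii)] If $F_1,F_2\subset F$ are disjoint, $F_1\to X\cup w$ and $X\cup F_2\to w$, then $X\to w$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(i), we have $1=g(w|X)\leq g(\{v,w\}|X)=g(v|X)\leq1$, so equality holds throughout. For~(ii), we have $g(F_2|X\cup w)\geq g(F_2|F_1)=|F_2|$ by~\eqref{eq:free}. Therefore
\begin{equation*}
g(w|X)=g(w|X\cup F_2)+g(F_2|X)-g(F_2|X\cup w)\leq0.\qedhere
\end{equation*}
\end{proof}

The next lemma shows that the decoding relations can be run backwards.

\begin{lemma} \label{lem:reverse}
We have $g(K_i)=|K_i|$ and $\Kb_i\setminus j\to j$ in each of the following cases:
\begin{enumerate}
\item[(i)] $i=s_{\p{z},a}$ and $j=q_{\p{z},a}$;
\item[(ii)] $i=q_{\p{z},a}$ and $j=(D,\p{z}-D\p{e}_a)$;
\item[(iii)] $i\in W$ and $j$ is any element of $\Kb_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $\p{z}$ and drop it from the subscripts. The decoding relations at the vertices $u_b$ and $p_b$ give
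\begin{equation*}
\{y,s_1,\dots,s_a\}\to p_a,\qquad\{p_a,s_{a+1},\dots,s_\Delta\}\to y.
\end{equation*}
By Lemma~\ref{lem:rules}(ii), $p_a\to y$.

Next, $Y\to q_a$, and so $g(s_a|q_a)=1$ by~\eqref{eq:free}. Since $\{q_a,u_a\}\to s_a$, Lemma~\ref{lem:rules}(i) gives $g(u_a|q_a)=1$ and $\{q_a,s_a\}\to u_a$. Thus $\{q_a,s_a\}\to p_a\to y$. Applying Lemma~\ref{lem:rules}(ii) with $F_1=Y$ and $F_2=\{s_a\}$, we obtain
\begin{equation} \label{eq:qy}
q_{\p{z},a}\to y_{\p{z}}.
\end{equation}
Lemma~\ref{lem:rules}(i) with $X=\varnothing$ now gives $g(q_a)=1$ and $y\to q_a$. Hence $g(\{u_a,q_a\})=2$ and $\{s_a,u_a\}\to p_a\to y\to q_a$.

(ii) The set $X=K_i\setminus j$ consists of $\Delta-1$ elements of $Y\setminus y_{\p{z}}$. By~\eqref{eq:qy}, $X\cup j\to y_{\p{z}}$, and by~\eqref{eq:free}, $g(y_{\p{z}}|X)=1$. Lemma~\ref{lem:rules}(i) gives $g(j|X)=1$ and $X\cup y_{\p{z}}\to j$. So $g(K_i)=\Delta$, and $X\cup i\to j$ by~\eqref{eq:qy}.

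(iii) The case $j=i$ of the relation is the decoding condition. Any $j\in K_i$ lies with $i$ on a straight line
\begin{equation*}
v_t=(t,\p{z}-t\p{e}_a),\qquad 0\leq t\leq D,
\end{equation*}
for some $\p{z}$ and $a$, say with $i=v_{t_0}$ and $j=v_{t_0-1}$. Put $Y^-=Y\setminus v_0$.

For $t\geq1$, an element of $K_{v_t}\setminus v_{t-1}$ has the form $(t-1,\p{z}-t\p{e}_a+\p{e}_b)$ with $b\neq a$. It is determined by the vertices of $Y$ that it reaches by descending through the layers. Their $b^{\text{th}}$ coordinates exceed that of $\p{z}$ by an amount between $1$ and $D<n$, so none of them is $v_0$. Hence
\begin{equation} \label{eq:offline}
Y^-\to K_{v_t}\setminus v_{t-1},\qquad Y^-\cup v_{t-1}\to v_t.
\end{equation}
Also $Y^-\cup v_D\to q_{\p{z},a}\to v_0$ by~\eqref{eq:qy}. Together these give $Y^-\cup i\to v_0$, and so $g(i|Y^-)=1$ by Lemma~\ref{lem:rules}(i).

By~\eqref{eq:offline}, $g(i|K_i\setminus j)=1$ as well. Since $K_i\to i$, Lemma~\ref{lem:rules}(i) gives $\Kb_i\setminus j\to j$ and $g(j|K_i\setminus j)=1$. The last equality holds for every $j\in K_i$, so $g(K_i)=\Delta$ by submodularity.
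\end{proof}

\subsection{Proof of converse for Theorem~\ref{thm:sharp}}

\begin{lemma} \label{lem:peel}
No set $S\subset W$ with $|S|\leq\Delta$ is essential.
\end{lemma}
\begin{proof}
Let $Z$ be the set of vertices $j$ with $g_S(j|F)>0$. It suffices to show that $Z$ is empty, since then $g_S([N])\leq|F|=N-\beta$.

By Lemma~\ref{lem:basic}(iii), the relations of Lemma~\ref{lem:reverse} hold for $g_S$ whenever $i\notin S$. The receivers $u_{\p{z},a}$ and $p_{\p{z},a}$ lie outside $S$, so their decoding relations show that they are not in $Z$. Case~(i) of Lemma~\ref{lem:reverse} then excludes the vertices $q_{\p{z},a}$ from $Z$, and case~(ii) excludes layer $D$. Thus $Z$ lies in layers $1,\dots,D-1$. Case~(iii) gives
\begin{equation} \label{eq:stop}
|\Kb_i\cap Z|\neq1\quad\text{for all }i\in W\setminus S.
\end{equation}

Suppose $Z\neq\varnothing$. By~\eqref{eq:stop}, every vertex of $Z\setminus S$ knows a vertex of $Z$ in the layer below. So every vertex of $Z$ reaches $S$ in fewer than $D$ steps. Therefore each of the $\Delta$ coordinates of $\p{z}$ takes at most $\Delta(D+1)<n$ values as $(t,\p{z})$ ranges over $Z$. After translating $\Zb_n^\Delta$, we may assume that none of these values is $0$.

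Represent residues by $0,\dots,n-1$, so that $Z\subset W\subset\mathbb{R}^{1+\Delta}$, and let
\begin{equation*}
E=\{(0,\p{0}),(-1,\p{e}_1),\dots,(-1,\p{e}_\Delta)\}\subset\mathbb{R}^{1+\Delta}.
\end{equation*}
Then $Z-E\subset W$. For $i\in W$ we have $\Kb_i\cap Z=(i+E)\cap Z$, because reduction modulo $n$ only changes a coordinate $n$ into $0$, and neither value occurs in $Z$.

The convex hull of $Z-E$ contains a $\Delta$-dimensional simplex, so it has at least $\Delta+1$ extreme points. Let $i$ be one of them. It has only one representation $i=j-e$ with $j\in Z$ and $e\in E$. Indeed, a second representation $i=j'-e'$ would make $i$ the midpoint of the points $j-e'$ and $j'-e$, both different from $i$. Hence $|\Kb_i\cap Z|=1$, and $i\in S$ by~\eqref{eq:stop}. This gives $|S|\geq\Delta+1$, a contradiction.
\end{proof}

Give weight $1$ to the $Dn^\Delta$ receivers in $W$, and weight $\Delta+1$ to the other $4\Delta n^\Delta$ receivers. By Lemma~\ref{lem:peel}, every essential set has weight at least $\Delta+1$. Lemmas~\ref{lem:count} and~\ref{lem:rate} now give
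\begin{equation*}
\ropt(G)\geq(\Delta+1)\,\frac{D+3\Delta-1}{D+4\Delta(\Delta+1)}.
\end{equation*}
Letting $D\to\infty$ completes the proof of Theorem~\ref{thm:sharp}. \hfill$\square$

\section{Locality Linear in the Number of Receivers} \label{sec:linear}

The graphs of Section~\ref{sec:sharp} have exponentially many vertices in $\Delta$. They leave open whether $\ropt$ must be much smaller than $N$ when the side information is unrestricted. It need not be.

\begin{theorem} \label{thm:linear}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For all integers $\kappa\geq1$ and $N\geq C\kappa$, some directed graph $G$ on $N$ vertices satisfies
\begin{equation*}
\betaopt(G)=\kappa\quad\text{and}\quad\ropt(G)\geq(1-\epsilon)\kappa.
\end{equation*}
In particular, the largest value of $\ropt$ among problems with $N$ receivers is $\Theta(N)$.
\end{theorem}

The last statement follows by taking $\epsilon=1/2$ and $\kappa=\lfloor N/C\rfloor$. To prove the theorem, we make the unserved receivers of an essential set behave like the support of a non-zero codeword in a code of large distance. That code is modelled on expander codes~\cite{SiS96}, followed by distance amplification in the spirit of~\cite{AEL95}.

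\subsection{Preliminaries}

Set
\begin{equation*}
B=\Big\lceil\frac3\epsilon\Big\rceil,\quad\delta=\frac1{12e^3B},\quad d=\Big\lceil\frac9{\delta\epsilon}\Big\rceil,\quad M=\Big\lceil\frac{3d}\epsilon\Big\rceil.
\end{equation*}

\begin{lemma} \label{lem:expander}
There are non-empty sets $I_{b,u},J_u\subset[\kappa]$, for $b\in[B]$ and $u\in[\kappa]$, with $|I_{b,u}|\leq4$ and $|J_u|\leq d$, such that the following hold.
\begin{enumerate}
\item[(i)] For each $b$, the sets $I_{b,1},\dots,I_{b,\kappa}$ have distinct representatives.
\item[(ii)] If $X_1,\dots,X_B\subset[\kappa]$ and $1\leq\sum_b|X_b|\leq\delta\kappa$, then $\sum_b|I_{b,u}\cap X_b|=1$ for some $u$.
\item[(iii)] Every $X\subset[\kappa]$ with $|X|\geq\delta\kappa/2$ meets at least $(1-\epsilon/3)\kappa$ of the sets $J_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is a standard probabilistic argument; see Appendix~\ref{app:expander}.
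\end{proof}

\subsection{The side information graph}

We work over a sufficiently large finite field $\Fb$. For each $b$, choose an invertible $\kappa\times\kappa$ matrix $\p{L}_b$ whose $(u,j)$ entry is non-zero exactly when $j\in I_{b,u}$. This is possible because, by Lemma~\ref{lem:expander}(i), the determinant is a non-zero polynomial in these entries. The rows of $\p{L}_b^{-1}$ form a basis $\Wc_b=\{\p{w}_{b,1},\dots,\p{w}_{b,\kappa}\}$ of $\Fb^\kappa$. The standard basis vector $\p{e}_u$ is a combination of the vectors $\p{w}_{b,j}$, $j\in I_{b,u}$, with non-zero coefficients.

For each $b$ and $u$ we define two \emph{groups}. A group is a set $Q$ of vectors with a \emph{base} $P\subset Q\cap\Wc_b$, such that $Q$ lies in the span of $P$ and any $|P|$ members of $Q$ are linearly independent.
\begin{itemize}
\item The \emph{check group} has base $P=\{\p{w}_{b,j}:j\in I_{b,u}\}$ and one further member, $\p{e}_u$.
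\item The \emph{amplifying group} has base $P=\{\p{w}_{b,j}:j\in J_u\}$ and $M$ further members $\p{h}_{b,u,1},\dots,\p{h}_{b,u,M}$. These are obtained from $P$ by a systematic Reed--Solomon code.
\end{itemize}
We call the vectors $\p{w}_{b,j}$, $\p{e}_u$ and $\p{h}_{b,u,l}$ \emph{forms}. Forms with different names are regarded as distinct, even if they are equal as vectors.

An \emph{admissible basis} is a set $(\Wc_b\setminus P)\cup Q'$, where $Q$ is a group with base $P\subset\Wc_b$ and $Q'\subset Q$ has $|P|$ members. In particular, each $\Wc_b$ is admissible. The \emph{frame} of an admissible basis consists of the $\kappa$ pairs $(\p{f},\p{v})$, where $\p{f}$ is a form in the basis and $\p{v}$ is the corresponding vector of the dual basis.

The vertices of $G$ are the pairs that occur in some frame. Since $Q'$ and $P$ have the same span, replacing $P$ by $Q'$ does not change the dual vectors of $\Wc_b\setminus P$. So the number of vertices is at most $C\kappa$, where
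\begin{equation*}
C=B\,(1+4\cdot2^5+d\,2^{d+M}).
\end{equation*}
We add copies of existing vertices until there are exactly $N$. These copies are not counted as members of frames. If vertex $i$ carries the pair $(\p{f}_i,\p{v}_i)$, its side information is
\begin{equation*}
K_i=\{\,j\neq i:\p{f}_i\p{v}_j^T\neq0\,\}.
\end{equation*}
Graphs on such pairs are familiar from the study of minrank~\cite{Pee96}, and bases and circuits are used to impose linear relations on index codes in~\cite{ESG10}. Here the bases differ only locally, which keeps the number of vertices linear in $\kappa$.

The matrix with $(j,i)$ entry $\p{f}_i\p{v}_j^T$ fits $G$ and has rank at most $\kappa$. A frame has $\kappa$ vertices and induces no edges. Hence $\betaopt(G)=\kappa$.

\subsection{Proof of converse for Theorem~\ref{thm:linear}}

Fix an essential set $S$. The word ``served'' refers to this $S$.

\begin{lemma} \label{lem:span}
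Let $\Bc$ be an admissible basis and let $\Bc_0\subset\Bc$. Suppose that the vertices of the frame of $\Bc$ with forms in $\Bc_0$ are served. Then every vertex whose form lies in the span of $\Bc_0$ is served.
\end{lemma}
\begin{proof}
Split the frame into the set $A$ of vertices with forms in $\Bc_0$ and the remaining set $A'$. Let $U=[N]\setminus A'$. If $\p{f}_i$ lies in the span of $\Bc_0$, then $\p{f}_i\p{v}_j^T=0$ for all $j\in A'$, and so $\Kb_i\subset U$. This applies in particular to $i\in A$. Thus Lemma~\ref{lem:basic}(i) gives
\begin{equation*}
g_S(U)\leq|U|-|A|=N-\kappa.
\end{equation*}
On the other hand, $A'$ is acyclic, so parts~(i) and~(iv) of Lemma~\ref{lem:basic}, applied to $g$, give $g(U)=g([N])\geq N-\kappa$. By Lemma~\ref{lem:basic}(ii), $g_S$ and $g$ agree on all subsets of $U$. Hence $g_S(i|K_i)=g(i|K_i)=0$ whenever $\Kb_i\subset U$.
\end{proof}

Call a form \emph{served} if all vertices that carry it are served. For each form, fix a \emph{representative}, namely one frame vertex that carries it. We have three consequences.
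\begin{enumerate}
\item[(a)] The representative of an unserved form belongs to $S$. Otherwise it would be served, and Lemma~\ref{lem:span} with $|\Bc_0|=1$ would show that the form is served.
\item[(b)] If $|P|$ members of a group with base $P$ are served, then all of its members are served. This is Lemma~\ref{lem:span} with $\Bc_0=Q'$, the set of those $|P|$ members.
\item[(c)] Each set $X_b=\{j:\p{w}_{b,j}\text{ is unserved}\}$ is non-empty. Otherwise the frame of $\Wc_b$ would be served, and Lemma~\ref{lem:basic}(i) would give $g_S([N])\leq N-\kappa$.
\end{enumerate}

We claim that $|X_b|+|X_{b'}|>\delta\kappa$ whenever $b\neq b'$. If not, apply Lemma~\ref{lem:expander}(ii) to these two sets, with all the other sets empty. After possibly exchanging $b$ and $b'$, there is a $u$ with
\begin{equation*}
|I_{b,u}\cap X_b|=1,\qquad I_{b',u}\cap X_{b'}=\varnothing.
\end{equation*}
By~(b) for the check group of $(b',u)$, the form $\p{e}_u$ is served. The check group of $(b,u)$ then has exactly one unserved member, contradicting~(b).

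It follows that $|X_b|>\delta\kappa/2$ for at least $B-1$ values of $b$. For each such $b$, Lemma~\ref{lem:expander}(iii) shows that at least $(1-\epsilon/3)\kappa$ of the amplifying groups contain an unserved form. By~(b), each of these groups has fewer than $d$ served members. So at least $M-d$ of its forms $\p{h}_{b,u,l}$ are unserved.

Give weight $1$ to the representatives of the $B\kappa M$ forms $\p{h}_{b,u,l}$, and weight $0$ to all other receivers. By~(a), every essential set $S$ satisfies
\begin{equation*}
\frac{\mu(S)}{\mu([N])}\geq\Big(1-\frac1B\Big)\Big(1-\frac\epsilon3\Big)\Big(1-\frac dM\Big)\geq1-\epsilon.
\end{equation*}
Lemma~\ref{lem:count} gives $\ropt(G)\geq(1-\epsilon)\kappa$. \hfill$\square$

\section{Conclusion and Discussion} \label{sec:conclusion}

\subsection*{Relation to other problems}

In a storage code on a graph~\cite{Maz14}, a server is repaired from its neighbors. Theorem~\ref{thm:blocks} shows that the duality between storage codes and index codes can be made to respect these neighborhoods: repairing server $i$ from $K_i$ becomes decoding $\xb_i$ from the blocks in $\Kb_i$. The proof does not use the unicast assumption. If several receivers demand one message, each still needs only the block of that message and the blocks of the messages it knows.

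Scalar linear codes of small locality correspond to sparse representations of a set of vectors~\cite{NKL18}, and lower bounds for a \emph{given} set of vectors follow by counting~\cite{KSCF20}. In index coding the designer may change the vectors, lengthen the messages, or abandon linearity. The graphs of Sections~\ref{sec:sharp} and~\ref{sec:linear} show that, at the optimal rate, these freedoms need not remove the obstruction.

\subsection*{Conclusion}

We have shown that the worst-case locality of rate-optimal unicast index coding is exactly $\Delta+1$ when each receiver knows at most $\Delta$ messages, and is $\Theta(N)$ for $N$ receivers with unrestricted side information. Our converse results show that a smaller locality incurs a strictly positive loss in rate, but they do not estimate this loss. They also rely on directed graphs, and the constant in the $\Theta(N)$ bound is not determined. The size of the loss, the value of this constant, and the worst case for undirected graphs of degree $\Delta$ are left open.

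\appendices

\section{Proof of Lemma~\ref{lem:regular}} \label{app:regular}

We use induction on $N$. For $N=1$, take $\Cc'=\Cc$ and $d_1=|\Cc|$. For $N>1$, place a length $N-1$ prefix of $\Cc$ in class $a$ if its number of extensions in $\Cc$ lies in $[2^a,2^{a+1})$. There are at most $L$ classes, so the prefixes of some class $a$ account for at least $|\Cc|/L$ words. The set $\mathcal{P}$ of these prefixes satisfies $|\mathcal{P}|\geq|\Cc|/(2^{a+1}L)$.

The induction hypothesis for $\mathcal{P}\subset\Xc^{N-1}$ gives a subset $\mathcal{P}'$ and integers $d_1,\dots,d_{N-1}$. Let $\Cc'$ consist of the words of $\Cc$ with prefix in $\mathcal{P}'$, and let $d_N=2^a$. The extension property holds by construction, and
\begin{equation*}
d_1\cdots d_N\geq\frac{2^a|\mathcal{P}|}{(2L)^{N-1}}\geq\frac{|\Cc|}{(2L)^N}.
\end{equation*}

\section{Proof of Lemma~\ref{lem:expander}} \label{app:expander}

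For each $b$, choose four uniformly random permutations of $[\kappa]$, all independently. Join $(b,j)\in[B]\times[\kappa]$ to the images of $j$ under these four permutations, and let $I_{b,u}$ be the set of $j$ such that $(b,j)$ is joined to $u$. Then $1\leq|I_{b,u}|\leq4$, and~(i) holds.

Let $1\leq s\leq\delta\kappa$. A given set of $s$ pairs $(b,j)$ has all its neighbors in a given set of size $2s$ with probability at most $(2s/\kappa)^{4s}$. So the probability that some set of $s$ pairs has at most $2s$ neighbors is at most
\begin{equation*}
\binom{B\kappa}{s}\binom{\kappa}{2s}\Big(\frac{2s}{\kappa}\Big)^{4s}\leq\Big(\frac{4e^3Bs}{\kappa}\Big)^s\leq3^{-s}.
\end{equation*}
These probabilities sum to less than $1$. Hence we can choose the permutations so that, for all $1\leq s\leq\delta\kappa$, every set of $s$ pairs has more than $2s$ neighbors. Such a set is incident with at most $4s$ edges, so some neighbor is joined to exactly one of its members. This is~(ii).

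Let each $J_u$ be the set of values of $d$ independent uniform samples from $[\kappa]$. Fix $X$ with $|X|\geq\delta\kappa/2$ and a set of at least $\epsilon\kappa/3$ indices $u$. All the corresponding sets $J_u$ miss $X$ with probability at most $\exp(-\delta d\epsilon\kappa/6)\leq e^{-3\kappa/2}$. There are at most $4^\kappa$ choices for $X$ and the indices, and $4<e^{3/2}$. So~(iii) holds with positive probability.

\end{document}
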